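\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\I}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Positive Semiparametric Fisher Information and Root-n Estimation
in Models with an Affine Nuisance Parameter in a Normed Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In models parametrized by a normed space, semiparametric Fisher information is positive exactly when the gradient belongs to the range of the adjoint score operator. This condition is necessary for regular root-n estimation, but in general it is not sufficient. This paper proves sufficiency for models that are smooth in a finite-dimensional parameter $\theta$ and affine in a nuisance parameter, which ranges over an open convex subset of an arbitrary normed space. If $\theta$ can be estimated at any rate at all, then a single estimator of $\theta$ and of affine functionals of the nuisance is root-n consistent at every point of positive information. It is efficient at all these points, except for values of $\theta$ on countably many Lipschitz hypersurfaces. In identified models on reflexive spaces, no preliminary rate is needed and there are no exceptions. The efficient influence function need not be continuous, or even exist at nearby points. The results apply to mixture and panel data models with unobserved heterogeneity.
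\end{abstract}

\section{Introduction}

Consider a random sample from a distribution $P_\lambda$, with $\lambda$ in a subset of a normed space, and a parameter of interest $\psi(\lambda)$. The usual tool for deciding whether $\psi(\lambda)$ can be estimated at root-n rate is semiparametric Fisher information. For Hilbert spaces, van der Vaart (1991, Th.~4.1) showed that information is positive if and only if the gradient of $\psi$ is in the range of the adjoint score operator. P\'erez-Izquierdo (2026, Th.~4.1) proved the same equivalence for all normed spaces.

These theorems answer only the negative half of the question. If the range condition fails, there is no regular estimator (Chamberlain, 1986; van der Vaart, 1991). If it holds, one obtains an influence function, but this function depends on the unknown $\lambda$ and need not lead to an estimator. Ritov and Bickel (1990) exhibit functionals with positive information that cannot be estimated at any polynomial rate.

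This paper adds the existence of an estimator to the equivalence, for a large class of nonlinear models. The parameter is $\lambda=(\theta,\eta)$, with $\theta$ finite-dimensional and $\eta$ in an open convex subset of any normed space. The model is smooth in $\theta$ and affine in $\eta$. The target consists of $\theta$ and finitely many functionals that are affine in $\eta$. Provided that $\theta$ can be estimated at some rate, however slow, I construct one estimator that is root-n consistent at \emph{every} point where the range condition holds. Outside a thin set of values of $\theta$, which is empty in identified models on reflexive spaces, it is also efficient there. The range condition is required only at the true parameter, and the nuisance parameter need not be identified.

The closest work is on models that are convex in the nuisance parameter. Bickel (1982) observed that in such models an influence function computed at a wrong nuisance value remains unbiased. This is also my starting point. The constructions of Bickel (1982), Schick (1986) and Klaassen (1987) take as inputs a root-n consistent estimator of $\theta$ and a consistent estimator of the efficient influence function. Klaassen shows that inputs of this kind are necessary, which leaves open whether they exist. Efficient estimators have been obtained for particular mixture models (van der Vaart, 1988, 1996; Pfanzagl, 1990). General treatments impose regularity on the efficient score, or on the projection that defines it (Bhanja and Ghosh, 1992; Bonhomme, 2012). Arga\~naraz and Escanciano (2023) relate nonzero information to the existence of informative orthogonal moments at a given point. To my knowledge, sufficiency of the range condition without such regularity is new. Regularity of the efficient score does not follow from smoothness of the model, as Example~\ref{ex:wild} shows.

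When $\theta$ is absent, the whole model is convex and rates of estimation are well understood (Donoho and Liu, 1991; Polyanskiy and Wu, 2021). Those results do not cover unknown $\theta$, which destroys convexity. My construction borrows the successive halving of neighborhoods from Le Cam (1973), and sample splitting from Schick (1986). It selects an estimating function by a worst-case bias criterion, as in Polyanskiy and Wu (2021) and Hirshberg and Wager (2021). The new ingredients are a countable covering of the set of positive information, which replaces continuity of the influence function, and an exact penalty, which replaces rate conditions on the nuisance parameter.

Section~\ref{sec:setup} describes the models and two examples, and Section~\ref{sec:overview} summarizes the findings. The main theorem is developed in Section~\ref{sec:main} and applied in Section~\ref{sec:app}. Section~\ref{sec:conc} offers closing remarks. Proofs are collected in the Appendix.

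\section{Setup and motivating examples}\label{sec:setup}

Let $U$ be a normed space, not necessarily complete or separable. Let $\Theta\subseteq\R^d$, $d\ge0$, and $H\subseteq U$ be open and convex. The parameter $\lambda=(\theta,\eta)$ ranges over $\Lambda\equiv\Theta\times H$, a subset of $V\equiv\R^d\times U$. The observations $X_1,\dots,X_n$ are i.i.d.\ with law $P_\lambda$ on a countably generated measurable space $(\mathcal X,\mathcal B)$. The law $P_\lambda$ has density $p_\lambda$ with respect to a $\sigma$-finite measure $\mu$, and $s_\lambda\equiv\sqrt{p_\lambda}$. The target is
\[
\psi(\lambda)\equiv\big(\theta,m(\theta,\eta)\big)\in\R^k,
\]
where either component may be absent.

For $j\ge1$, let $H_j$ be the set of points of $H$ with norm at most $j$ and distance at least $1/j$ from the complement of $H$. Define $\Theta_j$ in the same way, and put $\Lambda_j\equiv\Theta_j\times H_j$. These sets are closed and convex, and they increase to $\Lambda$. Two assumptions are maintained throughout.

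\begin{ass}\label{a:affine}
For each $\theta$, the maps $\eta\mapsto p_{\theta,\eta}\in L_1(\mu)$ and $\eta\mapsto m(\theta,\eta)$ are affine.
\end{ass}

\begin{ass}\label{a:smooth}
For each $\eta$, the maps $\theta\mapsto s_{\theta,\eta}\in L_2(\mu)$ and $\theta\mapsto\psi(\theta,\eta)$ are Fr\'echet differentiable, with derivatives $\dot s_\lambda\in L_2(\mu)^d$ and $\partial_\theta\psi(\lambda)$. On each $\Lambda_j$, the map $\psi$ and these derivatives are bounded, and the derivatives are continuous in $\theta$, uniformly in $\eta$.
\end{ass}

Let $K_\theta\colon U\to L_1(\mu)$ be the linear part of $\eta\mapsto p_{\theta,\eta}$, and let $\dot\ell_\lambda\equiv2\dot s_\lambda/s_\lambda$. By Lemma~\ref{lma:if} below, the model is mean-square differentiable at each $\lambda$, with tangent space $V$ and continuous score operator
\begin{equation}\label{eq:score}
A_\lambda\colon V\to L_2(P_\lambda),\qquad
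A_\lambda(h,\alpha)=h^\top\dot\ell_\lambda+K_\theta\alpha/p_\lambda .
\end{equation}
Moreover, $\psi$ has a continuous linear pathwise derivative $\dot\psi_\lambda\colon V\to\R^k$. Thus the framework of P\'erez-Izquierdo (2026) applies at every point.

\begin{ex}[Unobserved heterogeneity]\label{ex:mix}
One observes $X=(Y,Z)$. Given covariates $Z=z$ and a latent variable $a$, the outcome $Y$ has density $f_\theta(y\mid z,a)$ with respect to $\mu_Y$. The covariates and the latent variable have joint density $1+\eta$ with respect to a reference probability $\nu=\nu_Z\otimes\nu_A$. This density is unrestricted, except that it is bounded and bounded away from zero by unknown constants. Thus $U$ is the mean-zero subspace of $L_\infty(\nu)$, $H=\{\eta\in U:\operatorname{ess\,inf}\eta>-1\}$, and
\[
p_{\theta,\eta}(y,z)=\int f_\theta(y\mid z,a)\,(1+\eta(z,a))\,d\nu_A(a),\qquad
m(\theta,\eta)=\int g_\theta\,(1+\eta)\,d\nu ,
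\]
with $\mu=\mu_Y\otimes\nu_Z$. This covers nonlinear panel data and frailty models, with $m$ an average effect. It extends the average of a known transformation studied by P\'erez-Izquierdo (2026) to latent variables and unknown $\theta$.
\end{ex}

\begin{ex}[Discontinuous information]\label{ex:wild}
Let $X=(Y,Z)$ with $Y\in\{-1,1\}$ and $P(Z=i)=2^{-i-1}$ for $i\ge0$. Let $\psi=\theta\in(0,1/2)$, let $H$ be the open unit ball of $\ell_2$, and set
\[
E[Y\mid Z=0]=\theta+\sum_{i\ge1}a_ic_i(\theta)\eta_i,\qquad
E[Y\mid Z=i]=a_i\eta_i\quad(i\ge1).
\]
The smooth function $c_i\colon\R\to[0,1]$ equals one within $2^{-i}$ of the $i$-th rational number and vanishes beyond distance $2^{1-i}$ from it. The constants $a_i>0$ satisfy $\sum_ia_i\norm{c_i}_{C^2}\le1/4$. This model is smooth and identified. Information is positive for almost every $\theta$, and yet it is zero on a dense set (see Section~\ref{sec:app}). Hence the efficient influence function may not exist at a preliminary estimate, however accurate.
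\end{ex}

\noindent\textbf{Notation.}
I write $|\cdot|$ for Euclidean and operator norms, $\norm{\cdot}_\mu$ for the $L_2(\mu)$ norm, $\norm{\cdot}_\infty$ for the supremum norm, $Pf\equiv\int f\,dP$, and $\norm f_\lambda\equiv(P_\lambda|f|^2)^{1/2}$. The range of an operator is $\mathcal R(\cdot)$, a star denotes the adjoint, and $\Pn$ is the empirical measure. Fix a countable algebra $\{E_1,E_2,\dots\}$ that generates $\mathcal B$, and let
\[
\rho(P,Q)\equiv\sum_{l\ge1}2^{-l}|P(E_l)-Q(E_l)|.
\]
Let $\mathcal F$ be the countable set of finite sums $\sum_lq_l1_{E_l}$ with $q_l\in\mathbb Q^k$. It is dense in every $L_2(P_\lambda)^k$.

\section{Overview of the results}\label{sec:overview}

Semiparametric Fisher information at $\lambda$ is
\[
\I(\lambda)\equiv\inf_{v\in V:\ \dot\psi_\lambda v\neq0}
\frac{\norm{A_\lambda v}_\lambda^2}{|\dot\psi_\lambda v|^2}.
\]
Applied to each coordinate, Theorem~4.1 of P\'erez-Izquierdo (2026) states that $\I(\lambda)>0$ if and only if $\mathcal R(\dot\psi_\lambda^*)\subseteq\mathcal R(A_\lambda^*)$. The inclusion means that some $\chi\in L_2(P_\lambda)^k$ solves
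\begin{equation}\label{eq:range}
P_\lambda(\chi\,A_\lambda v)=\dot\psi_\lambda v\quad\text{for all }v\in V.
\end{equation}
The solution of least norm is the efficient influence function $\tilde\psi_\lambda$.

An estimator $T_n$ is \emph{root-n consistent} at $\lambda$ if $\sqrt n(T_n-\psi(\lambda))$ is bounded in probability under $P_\lambda$. It is \emph{regular} at $\lambda$ if $\sqrt n(T_n-\psi(\lambda_n))$ has one and the same limit law under $P_{\lambda_n}$, for all sequences such that $\sqrt n(\lambda_n-\lambda)$ converges. It is \emph{efficient} at $\lambda$ if $T_n=\psi(\lambda)+\Pn\tilde\psi_\lambda+o_P(n^{-1/2})$ under $P_\lambda$.

Efficiency at one given $\lambda$ is trivial to achieve. The problem is to achieve it at all points with the same estimator. This requires a global condition, since information does not compare distant values of $\theta$. Call $S\subseteq\Lambda$ \emph{localizable} if there are estimators $\tilde\theta_n$ and positive constants $r_n\to0$ such that
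\[
P_\lambda^n\big(|\tilde\theta_n-\theta|\le r_n\big)\to1
\quad\text{at every }\lambda\in S\text{ with }\I(\lambda)>0 .
\]
The rate may be arbitrarily slow, and no uniformity is required.

Theorem~\ref{thm:main} gives, for any localizable $S$, one estimator that is root-n consistent at every point of $S$ with positive information. This conclusion implies localizability, so the hypothesis cannot be weakened. If $\theta$ is \emph{stable}, in a sense defined below, the estimator is regular exactly when the range condition holds, and it is then efficient. Unstable values lie on countably many Lipschitz hypersurfaces. If $U$ is reflexive and the model is identified, then $\Lambda$ is localizable and every $\theta$ is stable. In that case the points at which the estimator is regular are precisely those where the range condition holds.

\section{Estimability and positive information}\label{sec:main}

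The construction has two stages. The first raises an arbitrary rate to the root-n rate, and the second attains the information bound. Both are expressed through the bias of a function $f\in L_2(P_\lambda)^k$ and its slope in $\theta$:
\[
G_\lambda f\equiv P_\lambda f-\psi(\lambda),\qquad
J_\lambda f\equiv P_\lambda\big(f\dot\ell_\lambda^\top\big)-\partial_\theta\psi(\lambda).
\]
Say that $f$ is \emph{unbiased at} $\theta$ if it is square integrable and $G_{\theta,\eta}f=0$ for every $\eta\in H$. The first lemma puts Bickel's observation in the form needed here.

\begin{lma}\label{lma:if}
At every $\lambda=(\theta,\eta)$, the model is mean-square differentiable with score operator \eqref{eq:score}, and $\psi$ is pathwise differentiable. If $\I(\lambda)>0$, then $\delta_\lambda\equiv\psi(\lambda)+\tilde\psi_\lambda$ is the unique function of least norm among those $f$ that are unbiased at $\theta$ and satisfy $J_\lambda f=0$. Moreover, for every $f$ unbiased at $\theta$,
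\begin{equation}\label{eq:penalty}
\norm{\delta_\lambda}_\lambda\le\norm f_\lambda+|J_\lambda f|\,\norm{\delta_\lambda}_\lambda .
\end{equation}
\end{lma}

\subsection{Root-n consistency}

A function that is unbiased at $\theta'$ may not even be integrable at a nearby $\theta$. Truncation repairs this, uniformly in the nuisance parameter.

\begin{lma}\label{lma:trunc}
For each $j$ there is a constant $C$ such that, for every bounded measurable $\phi\colon\mathcal X\to\R^k$ and every $\varepsilon>0$, there is $t_0\in(0,1]$ with the following property. Let $(\theta',\eta')\in\Lambda_j$, let $f$ be unbiased at $\theta'$ with $\norm{f-\phi}_{\theta',\eta'}\le\varepsilon$, and let $0<t\le t_0$. Then
\[
g\equiv\phi+(f-\phi)1\{|f-\phi|\le\varepsilon/t\}
\]
satisfies, for all $\lambda\in\Lambda_j$ with $|\theta-\theta'|\le2t$,
\[
\norm{g-\phi}_\lambda\le C\varepsilon,\qquad
\big|G_\lambda g-(J_\lambda\phi)(\theta-\theta')\big|\le C\varepsilon t .
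\]
\end{lma}

The map $\lambda\mapsto\delta_\lambda$ can be very irregular, but its values can be approximated from the countable set $\mathcal F$. For small constants $\varepsilon_j>0$, fixed in the Appendix, define the \emph{cells}
\[
\mathcal C(j,\phi)\equiv\big\{\lambda\in\Lambda_j:\ \I(\lambda)>0,\
\norm{\delta_\lambda-\phi}_\lambda\le\varepsilon_j\big\},
\qquad j\ge1,\ \phi\in\mathcal F .
\]
There are countably many cells, and they cover the set of positive information. Within a cell, $J_\lambda\phi$ is small. By Lemma~\ref{lma:trunc}, averaging the truncated influence function of any point of the cell whose $\theta$ is near the current estimate halves the error bound. The nuisance value of that point is irrelevant. Iterating this step, in a cell selected from the data, gives the first result.

\begin{prop}\label{prop:rootn}
If $S$ is localizable, there is an estimator $\hat\psi_n$ that is root-n consistent at every $\lambda\in S$ with $\I(\lambda)>0$.
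\end{prop}

\subsection{Efficiency}

If $\eta$ is not identified, two parameter values with the same distribution can have different information bounds. The following condition excludes this possibility and its limiting forms. Call $\theta$ \emph{stable} if
\[
J_{\theta,\eta_i}f\to J_{\theta,\eta}f
\]
whenever $f$ is unbiased at $\theta$, $\eta\in H$, the $\eta_i$ belong to a common $H_j$, and $P_{\theta,\eta_i}(E)\to P_{\theta,\eta}(E)$ for all $E\in\mathcal B$. A related failure of differentiability, caused by nonuniqueness in ill-posed inverse problems, is studied by Graham and Rotnitzky (2026).

Let $\mathcal C(j,\phi)$ be the cell selected in the first stage, and let $R\equiv\norm\phi_\infty+1$. Let $\hat\theta$ be a rational vector within $n^{-1/2}$ of the first $d$ coordinates of $\hat\psi_n$. Define
\begin{align*}
\hat H&\equiv\big\{\eta\in H_{j+1}:\rho(P_{\hat\theta,\eta},\Pn)<n^{-1/4}\big\},\\
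v(f)&\equiv\sup_{\eta\in\hat H}\norm f_{\hat\theta,\eta},\\
b(f)&\equiv\frac{\norm f_\infty}{\sqrt n}
+\sqrt n\sup_{\eta\in\hat H}|G_{\hat\theta,\eta}f|
+\sup_{\eta\in\hat H}|J_{\hat\theta,\eta}f|,\\
Q(f)&\equiv v(f)+3R\,b(f).
\end{align*}
Take the first $f\in\mathcal F$ with $Q(f)\le\inf_{\mathcal F}Q+1/n$. If $Q(f)\le3R$, accept it and set $\hat f_n=f$. Otherwise, and also if $\hat\theta\notin\Theta$ or $\hat H$ is empty, let $\hat f_n$ be the constant function $\hat\psi_n$.

The weight $3R$ does not grow with $n$. By \eqref{eq:penalty}, a nonzero slope can lower the norm only in proportion to that slope, so a fixed weight already forces $b(\hat f_n)$ to zero. This is why one does not need to know how fast $\hat H$ shrinks.

\begin{prop}\label{prop:f}
Let $S$ be localizable, $\lambda\in S$ and $\I(\lambda)>0$. Under $P_\lambda$, both $\norm{\hat f_n-\delta_\lambda}_\lambda$ and $\sqrt n\,|G_\lambda\hat f_n|$ are bounded in probability. If $\theta$ is stable, both tend to zero in probability.
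\end{prop}

Split the sample into two halves and compute this function on each. Let $T_n$ be the average, over all observations $X_i$, of the function from the other half evaluated at $X_i$. This is the estimator in the main theorem.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a:affine} and \ref{a:smooth} hold, and let $S\subseteq\Lambda$ be localizable.
\begin{enumerate}
\item $T_n$ is root-n consistent at every $\lambda\in S$ with $\I(\lambda)>0$.
\item At every $\lambda=(\theta,\eta)\in S$ with $\theta$ stable, the following are equivalent:
\begin{enumerate}
\item $\I(\lambda)>0$;
\item $\mathcal R(\dot\psi_\lambda^*)\subseteq\mathcal R(A_\lambda^*)$;
\item some estimator is regular at $\lambda$;
\item $T_n$ is regular at $\lambda$.
\end{enumerate}
When they hold, $T_n$ is efficient at $\lambda$.
\end{enumerate}
\end{thm}

The equivalence of (a), (b) and (c) is known. The new statements are part~1, the equivalence with (d), and efficiency.

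\subsection{Stability and identification}

Stability holds automatically outside a thin set that does not depend on $\eta$.

\begin{prop}\label{prop:thin}
The unstable values of $\theta$ lie on countably many Lipschitz hypersurfaces of $\R^d$. In particular, they form a Lebesgue null set, which is countable if $d=1$ and empty if $d=0$.
\end{prop}

Under weak compactness, both localizability and stability follow from ordinary identification.

\begin{prop}\label{prop:ident}
Suppose that each $H_j$ is compact in some topology for which $\eta\mapsto P_{\theta,\eta}(E)$ and $\eta\mapsto\psi(\theta,\eta)$ are continuous, for all $\theta$ and $E$. This always holds if $U$ is reflexive. Then:
\begin{enumerate}
\item The set of $\lambda=(\theta,\eta)$ such that $P_{\theta',\eta'}=P_\lambda$ implies $\theta'=\theta$ is localizable.
\item If $\eta\mapsto P_{\theta,\eta}$ is one-to-one, then $\theta$ is stable.
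\end{enumerate}
\end{prop}

\subsection{Sharpness}

Irregular estimators can be root-n consistent at some points of zero information. Such points are negligible, so the set in part~1 of the theorem is essentially the largest possible. The argument combines the measure and category approaches to superefficiency (Le Cam, 1953; Pfanzagl, 2003).

\begin{prop}\label{prop:max}
Let $U$ be a separable Banach space and let $T_n'$ be any estimator. For almost every $\theta$, the set of $\eta$ such that $\I(\theta,\eta)=0$ and $T_n'$ is root-n consistent at $(\theta,\eta)$ is meager.
\end{prop}

Ritov and Bickel (1990) show that sufficiency fails for the nonaffine functional $\int p^2$. The other restrictions are needed as well.

\begin{prop}\label{prop:sharp}\mbox{}
\begin{enumerate}
\item Part~1 of Theorem~\ref{thm:main} can fail if $H$ is convex but not open. This happens even with $d=0$, $U$ a Hilbert space, and the assumptions of P\'erez-Izquierdo (2026) in force at every point of $S$.
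\item Part~1 can fail if $\theta$ is omitted from the target, so that the range condition is imposed on $m$ alone.
\item At an unstable $\theta$, it can be impossible for one estimator to be efficient at all points of positive information, even if $\Lambda$ is localizable.
\end{enumerate}
\end{prop}

\section{Applications}\label{sec:app}

\noindent\textbf{Example~\ref{ex:mix} (continued).}
Smoothness of the parametric kernel is enough to apply the theorem.

\begin{prop}\label{prop:mix}
Suppose that $\theta\mapsto\sqrt{f_\theta}\in L_2(\mu_Y\otimes\nu)$ and $\theta\mapsto g_\theta\in L_1(\nu)$ are continuously differentiable. Then one estimator of $(\theta,m)$ is root-n consistent at every point where $\theta$ is identified and information is positive. It is efficient at all such points with $\theta$ outside countably many Lipschitz hypersurfaces, and at all such points where $\eta\mapsto P_{\theta,\eta}$ is one-to-one. The same holds with $\theta$ alone as the target.
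\end{prop}

The proposition requires no smoothness of the heterogeneity density. It places no restriction on the dimension of the covariates or of the latent variable, and none on the range of the mixing operator. Outcomes may be discrete, in which case the heterogeneity density is typically not identified.

\medskip
\noindent\textbf{Example~\ref{ex: wild} (continued).}
The conditional means are bounded by $3/4$ in absolute value and have bounded second derivatives in $\theta$. Hence Assumptions~\ref{a:affine} and \ref{a:smooth} hold. The strata $Z\ge1$ identify $\eta$. The stratum $Z=0$ then identifies $\theta$, because $\kappa\equiv\partial_\theta E[Y\mid Z=0]\in[3/4,5/4]$. With $u_i=a_i\alpha_i$, the squared norm of $A_\lambda(h,\alpha)$ is within constant factors of
\[
\Big(\kappa h+\sum_ic_i(\theta)u_i\Big)^2+\sum_i2^{-i}u_i^2 .
\]
If $\sum_i2^ic_i(\theta)^2<\infty$, Cauchy--Schwarz gives $\I(\lambda)>0$. Otherwise there are finitely supported $u$ with $\sum_ic_i(\theta)u_i=-\kappa$ and $\sum_i2^{-i}u_i^2$ arbitrarily small, so $\I(\lambda)=0$. The series converges for almost every $\theta$ by the Borel--Cantelli lemma. It diverges on a dense set by Baire's theorem.

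By Theorem~\ref{thm:main} and Proposition~\ref{prop:ident}, one estimator is efficient at every point where the series converges. By the two-point bound in the proof of the theorem, no estimator is root-n consistent uniformly on a nonempty open set. Thus the pointwise form of the theorem cannot be replaced by a locally uniform one.

\section{Conclusion}\label{sec:conc}

For models that are affine in a nuisance parameter ranging over an open convex set, the range condition turns any rate of estimation into the root-n rate, at every point where it holds. Outside a thin set of values of $\theta$, it also delivers efficiency. The estimator proves existence and is not designed for computation. Nuisance sets that are not open, such as the set of all mixing distributions, are not covered. Proposition~\ref{prop:sharp} shows that a general result for such sets needs more than positive information.

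\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Arga\~naraz, F. and Escanciano, J.~C. (2023). On the existence and information of orthogonal moments. arXiv:2303.11418.

Bhanja, J. and Ghosh, J.~K. (1992). Efficient estimation with many nuisance parameters, Part I. \emph{Sankhy\=a A} 54, 1--39.

Bickel, P.~J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics} 32, 189--218.

Donoho, D.~L. and Liu, R.~C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.

Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Hirshberg, D.~A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

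Klaassen, C.~A.~J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15, 1548--1562.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.} 1, 277--330.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.

P\'erez-Izquierdo, T. (2026). Semiparametric Fisher information in models parametrized by a normed space. arXiv:2604.00655.

Pfanzagl, J. (1990). \emph{Estimation in Semiparametric Models}. Springer.

Pfanzagl, J. (2003). Asymptotic bounds for estimators without limit distribution. \emph{Ann. Inst. Statist. Math.} 55, 95--110.

Polyanskiy, Y. and Wu, Y. (2021). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

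Ritov, Y. and Bickel, P.~J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.

van der Vaart, A.~W. (1988). Estimating a real parameter in a class of semiparametric models. \emph{Ann. Statist.} 16, 1450--1474.

van der Vaart, A.~W. (1991). On differentiable functionals. \emph{Ann. Statist.} 19, 178--204.

van der Vaart, A.~W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. \emph{Ann. Statist.} 24, 862--878.

van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\par}

\appendix
\section{Proofs}

Below, $C$ is a constant that may change from line to line, and $\omega$ is a nondecreasing function with $\omega(0+)=0$. Both depend only on the model and on $j$. I set $0/0=0$. For a fixed $\lambda_0=(\theta_0,\eta_0)$, the subscript $0$ abbreviates $\lambda_0$. I start with some elementary bounds.

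If $\eta\in H_j$ and $\norm\alpha<1/j$, then $p_{\theta,\eta}\pm K_\theta\alpha$ are densities and hence nonnegative. Therefore, for $\eta,\eta'\in H_j$ and all $\alpha\in U$,
\begin{equation}\label{eq:ratio}
|K_\theta\alpha|\le j\norm\alpha\,p_{\theta,\eta},\qquad
s_{\theta,\eta'}\le2j\,s_{\theta,\eta}\qquad\mu\text{-a.e.}
\end{equation}
In particular, the set $L_2(P_{\theta,\eta})$ does not depend on $\eta$. By \eqref{eq:ratio} and the assumptions, $\lambda\mapsto(s_\lambda,\psi(\lambda))$ is Lipschitz on each $\Lambda_j$. Both $\rho(P_\lambda,P_{\lambda'})$ and the total variation distance are at most $\norm{s_\lambda-s_{\lambda'}}_\mu$.

Since $s_\lambda\ge0$ and $\Theta$ is open, $\dot s_\lambda=0$ a.e.\ on $\{s_\lambda=0\}$. The map $\theta\mapsto p_\lambda$ has $L_1(\mu)$-derivative $2s_\lambda\dot s_\lambda$, which is affine in $\eta$, and $J_\lambda f=2\int fs_\lambda\dot s_\lambda^\top d\mu-\partial_\theta\psi(\lambda)$. Hence
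\begin{equation}\label{eq:J}
|J_\lambda f-J_\lambda g|\le C\norm{f-g}_\lambda\qquad\text{on }\Lambda_j .
\end{equation}
Let $f$ be bounded and $(\theta,\eta),(\theta',\eta)\in\Lambda_j$. Put $t=|\theta'-\theta|$ and $e=t\norm f_\infty+(1+\norm f_{\theta,\eta})\,\omega(t)$. Then
\begin{equation}\label{eq:taylor}
\begin{gathered}
\big|\norm f_{\theta',\eta}-\norm f_{\theta,\eta}\big|\le Ct\norm f_\infty,\qquad
|J_{\theta',\eta}f-J_{\theta,\eta}f|\le Ce,\\
\big|G_{\theta',\eta}f-G_{\theta,\eta}f-(J_{\theta,\eta}f)(\theta'-\theta)\big|\le Cet .
\end{gathered}
\end{equation}
The first bound is the triangle inequality. The second follows from $s'\dot s'-s\dot s=(s'-s)\dot s'+s(\dot s'-\dot s)$, where primes indicate $\theta'$. The third follows by integrating the second, since $J_\lambda f=\partial_\theta G_\lambda f$ for bounded $f$.

Finally, if $\eta_i\in H_j$ and $\rho(P_{\theta_0,\eta_i},P_0)\to0$, then
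\begin{equation}\label{eq:weak}
P_{\theta_0,\eta_i}g\to P_0g\quad\text{for every }g\in L_1(P_0).
\end{equation}
Indeed, the ratios $p_{\theta_0,\eta_i}/p_0$ are uniformly bounded by \eqref{eq:ratio}, and the functions $1_{E_l}$ span a dense subspace of $L_1(P_0)$.

\begin{proof}[Proof of Lemma~\ref{lma:if}]
Let $(\lambda_t-\lambda)/t\to(h,\alpha)$. By \eqref{eq:ratio} and $\sqrt{1+u}=1+u/2+O(u^2)$,
\[
s_{\theta_t,\eta_t}-s_{\theta_t,\eta}
=\frac t2\,\frac{K_{\theta_t}\alpha}{s_{\theta_t,\eta}}+o(t)\quad\text{in }L_2(\mu).
\]
For a fixed $\eta'\in H$, the function $K_{\theta_t}\alpha$ is a fixed multiple of $s_{\theta_t,\eta'}^2-s_{\theta_t,\eta}^2$. The map $(x,y)\mapsto x^2/y$ is Lipschitz on each cone $\{0\le x\le cy\}$. So the quotient in the display converges in $L_2(\mu)$ to $K_\theta\alpha/s_\lambda$. Adding $s_{\theta_t,\eta}-s_\lambda=t\,h^\top\dot s_\lambda+o(t)$ gives \eqref{eq:score}. The same decomposition applies to $\psi$, whose linear part in $\eta$ is locally bounded and pointwise continuous in $\theta$.

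Scores have mean zero, and hence so does $\tilde\psi_\lambda$. Let $P_\lambda\chi=0$ and $f=\psi(\lambda)+\chi$. Equation \eqref{eq:range} with $v=(0,\eta'-\eta)$ says that $G_{\theta,\eta'}f=0$. With $v=(h,0)$, it says that $(J_\lambda f)h=0$. These directions span $V$, which proves the characterization of $\delta_\lambda$.

Let $\zeta$ consist of the first $d$ coordinates of $\tilde\psi_\lambda$. Then $P_{\theta,\eta'}\zeta=0$ for all $\eta'$, the matrix $P_\lambda(\zeta\dot\ell_\lambda^\top)$ is the identity, and $\norm\zeta_\lambda\le\norm{\delta_\lambda}_\lambda$. If $f$ is unbiased at $\theta$, then $f-(J_\lambda f)\zeta$ is unbiased and has zero slope. Its norm is thus at least $\norm{\delta_\lambda}_\lambda$, which gives \eqref{eq:penalty}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:trunc}]
Put $r=g-\phi$. By \eqref{eq:ratio}, $\norm r_{\theta',\eta}\le\norm{f-\phi}_{\theta',\eta}\le2j\varepsilon$. Since $\norm r_\infty\le\varepsilon/t$, \eqref{eq:taylor} gives $\norm r_\lambda\le C\varepsilon$. Now write
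\[
G_\lambda g=G_{\theta',\eta}g+(P_\lambda-P_{\theta',\eta})r
+\big(G_\lambda\phi-G_{\theta',\eta}\phi\big).
\]
As $f$ is unbiased at $\theta'$, the first term is $P_{\theta',\eta}(g-f)$. Its norm is at most $(t/\varepsilon)\norm{f-\phi}_{\theta',\eta}^2\le C\varepsilon t$. By Cauchy--Schwarz, the norm of the second term is at most
\[
\norm{s_\lambda-s_{\theta',\eta}}_\mu\big(\norm r_\lambda+\norm r_{\theta',\eta}\big)\le C\varepsilon t .
\]
Choose $t_0\le1$ with $2t_0\norm\phi_\infty+(1+\norm\phi_\infty)\,\omega(2t_0)\le\varepsilon$. By \eqref{eq:taylor}, the third term is then within $C\varepsilon t$ of $(J_\lambda\phi)(\theta-\theta')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rootn}]
Let the true parameter be $\lambda_0\in S$, with $\I(\lambda_0)>0$. The construction does not depend on $\lambda_0$.

\emph{Step 1: estimating functions for a cell.}
Fix $\mathcal C=\mathcal C(j,\phi)$ and put $R=\norm\phi_\infty+1$. Take $t_0$ from Lemma~\ref{lma:trunc} with $\varepsilon=\varepsilon_j$. On $\mathcal C$ one has $|J_\lambda\phi|\le C\varepsilon_j$, by \eqref{eq:J} and $J_\lambda\delta_\lambda=0$. Given $x\in\R^d$ and $t\le t_0$, pick $\lambda'\in\mathcal C$ with $|\theta'-x|<t$, and let $g_{x,t}$ be the function in Lemma~\ref{lma:trunc} with $f=\delta_{\lambda'}$. If there is no such $\lambda'$, let $g_{x,t}=\phi$. If $\varepsilon_j$ is small enough, depending only on $j$, the lemma gives
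\begin{equation}\label{eq:contract}
|G_\lambda g_{x,t}|\le t/8,\qquad\norm{g_{x,t}}_\lambda\le R
\end{equation}
for all $\lambda\in\mathcal C$ with $|\theta-x|<t$. A further smallness requirement on $\varepsilon_j$, again depending only on $j$, appears in Step~3 of the next proof.

Say that $\lambda_0$ \emph{adheres} to $\mathcal C$ if there are $\lambda_i\in\mathcal C$ with $\theta_i\to\theta_0$ and $\rho(P_{\lambda_i},P_0)\to0$. In that case $\theta_0\in\Theta_j$ and $\rho(P_{\theta_0,\eta_i},P_0)\to0$. By \eqref{eq:weak}, $P_{\lambda_i}g\to P_0g$ for every bounded $g$, and
\[
\psi(\lambda_i)=\psi(\theta_0,\eta_i)+o(1)
=P_{\theta_0,\eta_i}\delta_0+o(1)\to\psi(\lambda_0).
\]
Hence \eqref{eq:contract} also holds at an adherent $\lambda_0$, whenever $|\theta_0-x|<t$.

\emph{Step 2: selecting a cell.}
Enumerate the cells. Select the first one that contains some $\lambda$ with
\begin{equation}\label{eq:select}
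\rho(P_\lambda,\Pn)<n^{-1/4}\quad\text{and}\quad|\theta-\tilde\theta_n|<2r_n .
\end{equation}
Since $E\rho(\Pn,P_0)\le n^{-1/2}$, each cell to which $\lambda_0$ adheres passes this test with probability tending to one. Each other cell fails it with probability tending to one. Also, $\lambda_0$ belongs to some cell. So, with probability tending to one, the selected cell is the first to which $\lambda_0$ adheres. It suffices to analyze the rest of the construction for that fixed cell.

\emph{Step 3: iteration.}
Let $t_i=2^{-i}t_0$, and let $N$ be the last index with $t_N\ge n^{-1/2}$. Take disjoint blocks of observations of sizes $n_i=\lfloor2^{i-N-1}n\rfloor$, for $0\le i\le N$. For large $n$, one has $n_i\ge2^{i-N-2}n$, and thus $n_it_i^2\ge2^{N-i-2}$. Fix lattices $\Gamma_i\subset\R^d$ such that rounding to $\Gamma_i$ moves a point by at most $t_i/4$.

Let $x_0$ be $\tilde\theta_n$ rounded to $\Gamma_0$. Given $x_i$, let $y_i$ be the average of $g_{x_i,t_i}$ over block $i$. Let $x_{i+1}$ be the first $d$ coordinates of $y_i$, rounded to $\Gamma_{i+1}$. Set $\hat\psi_n=y_i$ for the largest $i\le N$ such that $|y_l-y_{l-1}|\le t_l$ for all $1\le l\le i$. Where the construction is undefined, set $\hat\psi_n=0$.

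With probability tending to one, $x_0$ is one of the finitely many points of $\Gamma_0$ with $|x_0-\theta_0|<t_0$. By a union bound, I may take $x_0$ to be a fixed such point. Call step $i$ successful if $|y_i-\psi(\lambda_0)|\le t_i/4$. Success implies $|x_{i+1}-\theta_0|\le3t_i/8<t_{i+1}$. Condition on the earlier blocks, and suppose that all earlier steps succeeded. By \eqref{eq:contract} and Chebyshev's inequality, step $i$ fails with probability at most
\[
\frac{64R^2}{n_it_i^2}\le256R^2\,2^{i-N}.
\]
So, for an integer $0\le L\le N$, all steps $i\le N-L$ succeed with probability at least $1-512R^22^{-L}$. On this event, $|y_l-y_{l-1}|\le3t_l/4$ for $l\le N-L$. The returned index is then at least $N-L$, and
\[
|\hat\psi_n-\psi(\lambda_0)|\le\frac{t_{N-L}}4+\sum_{l>N-L}t_l\le2^{L+2}n^{-1/2}.
\]
Since $L$ is arbitrary, $\hat\psi_n$ is root-n consistent. It is measurable, because only countably many $g_{x,t}$ are used and passing \eqref{eq:select} is an open condition on $((\Pn(E_l))_l,\tilde\theta_n)$.
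\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:f}]
For a given cell and $\hat\theta$, the suprema in $Q$ are lower semicontinuous in $(\Pn(E_l))_l$. So $\hat f_n$ is measurable. Any bounded measurable function can be approximated in $L_2(P_{\hat\theta,\eta})$ by members of $\mathcal F$ with no larger supremum norm. By \eqref{eq:ratio} and \eqref{eq:J}, $\inf_{\mathcal F}Q$ is therefore the infimum over all bounded measurable functions.

Let $\lambda_0$ be the true parameter, and let $\mathcal C(j,\phi)$ be the first cell to which it adheres, along a sequence $\lambda_i=(\theta_i,\eta_i)$. The point $\eta_0$ need not belong to $H_j$, so I first construct substitutes for it.

\emph{Step 1: substitutes for $\eta_0$.}
The map
\[
\eta\mapsto\big(p_{\theta_0,\eta}/s_0,\ s_{\theta_0,\eta}\dot s_{\theta_0,\eta}/s_0\big)\in L_2(\mu)^{1+d}
\]
is affine and bounded on $H_j$. By \eqref{eq:weak}, along a subsequence of $(\eta_i)$ it converges weakly to some $(s_0,w)$, with $w=0$ on $\{s_0=0\}$. By Mazur's lemma, it converges in norm along convex combinations $\bar\eta_n\in H_j$. The ratios $s_0/s_{\theta_0,\bar\eta_n}$ are bounded and tend to one in $P_0$-probability. Hence, after passing to a subsequence and relabelling,
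\begin{equation}\label{eq:subst}
\norm{s_{\theta_0,\bar\eta_n}-s_0}_\mu\le1/n,\qquad
\norm{\dot s_{\theta_0,\bar\eta_n}-w}_\mu\to0 .
\end{equation}
Taking limits in \eqref{eq:ratio} also gives $s_{\theta_0,\eta}\le2js_0$ for every $\eta\in H_j$.

\emph{Step 2: weak limits.}
Suppose that $\theta_n'\to\theta_0$, and put $s_n=s_{\theta_n',\bar\eta_n}$. If $\norm{f_ns_n}_\mu$ is bounded, then $f_ns_n$ has a weak limit along a subsequence. Write this limit as $fs_0$ on $\{s_0>0\}$. Along the subsequence,
\begin{equation}\label{eq:limit}
\begin{gathered}
\norm f_0\le\liminf\norm{f_ns_n}_\mu,\qquad
P_{\theta_n',\eta}f_n\to P_{\theta_0,\eta}f\ \text{ for all }\eta\in H,\\
J_{\theta_n',\bar\eta_n}f_n-J_{\theta_0,\bar\eta_n}f\to0 .
\end{gathered}
\end{equation}
The first claim is weak lower semicontinuity of the norm. For the second, pair $f_ns_n$ with $s_{\theta_n',\eta}^2/s_n$. The latter converges in norm to $s_{\theta_0,\eta}^2/s_0$, by the Lipschitz property of $x^2/y$ used for Lemma~\ref{lma:if}. For the third, Assumption~\ref{a:smooth} and Step~1 show that the integral terms of both slopes converge to $2\int fs_0w^\top d\mu$, and that the terms $\partial_\theta\psi$ differ by $o(1)$.

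\emph{Step 3: if $\theta_0$ is stable, then $\norm{\delta_0}_0\le2R$.}
Apply Step~2 with $\theta_i'=\theta_i$ to the functions $\delta_{\lambda_i}-\phi$. Their norms at $(\theta_i,\bar\eta_i)$ are at most $2j\varepsilon_j$. The limit $r$ satisfies $\norm r_0\le2j\varepsilon_j$, and $\phi+r$ is unbiased at $\theta_0$. By \eqref{eq:J}, \eqref{eq:taylor} and the last sentence of Step~1,
\[
|J_{\theta_0,\eta_i}(\phi+r)|
\le|J_{\lambda_i}\phi|+C\norm r_{\theta_0,\eta_i}+o(1)
\le C\varepsilon_j+o(1).
\]
Stability and \eqref{eq:weak} give $|J_0(\phi+r)|\le C\varepsilon_j$. Require $C\varepsilon_j\le1/2$ and $2j\varepsilon_j\le1$. Then \eqref{eq:penalty} yields $\norm{\delta_0}_0\le R+\norm{\delta_0}_0/2$, as claimed.

\emph{Step 4: boundedness.}
Consider the events on which $\mathcal C(j,\phi)$ is selected and
\[
|\hat\psi_n-\psi(\lambda_0)|+\rho(\Pn,P_0)\le Mn^{-1/2}.
\]
The lower limit of their probabilities tends to one as $M\to\infty$. It thus suffices to fix $M$ and prove the assertions along an arbitrary deterministic sequence of samples from these events, with sizes tending to infinity. Constants in $O(\cdot)$ may now depend on $M$ and $\lambda_0$. For large $n$, one has $\hat\theta\in\Theta_{j+1}$ and, by \eqref{eq:subst},
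\begin{equation}\label{eq:ball}
\bar\eta_n+\alpha\in\hat H\quad\text{whenever }\norm\alpha\le n^{-1/3}.
\end{equation}

If $\hat f_n$ is the constant $\hat\psi_n$, boundedness is immediate. Otherwise $v_n\equiv v(\hat f_n)\le3R$ and $b_n\equiv b(\hat f_n)\le1$. Put $s_n=s_{\hat\theta,\bar\eta_n}$. Since $\norm{s_n-s_0}_\mu=O(n^{-1/2})$,
\begin{equation}\label{eq:shift}
\norm{\hat f_n(s_n-s_0)}_\mu=O(b_n).
\end{equation}
Thus $\norm{\hat f_n}_0=O(1)$. Expanding at $(\hat\theta,\bar\eta_n)$ by \eqref{eq:taylor} gives $\sqrt n\,|G_{\theta_0,\bar\eta_n}\hat f_n|=O(b_n)+o(1)$. Since $\delta_0$ is unbiased, Cauchy--Schwarz and \eqref{eq:subst} give
\[
G_0\hat f_n-G_{\theta_0,\bar\eta_n}\hat f_n
=(P_0-P_{\theta_0,\bar\eta_n})(\hat f_n-\delta_0)=O(1/n).
\]
Therefore
\begin{equation}\label{eq:bias}
\sqrt n\,|G_0\hat f_n|=O(b_n)+o(1).
\end{equation}
This proves the first assertion. From now on, $\theta_0$ is stable.

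\emph{Step 5: an upper bound on the criterion.}
Let $\tau(x)=P_0(|\delta_0|^21\{|\delta_0|>x\})$ and $a_n=\max\{n^{-1/4},\tau(n^{1/4})^{1/2}\}$. Then $a_n\to0$ and $\tau(a_n\sqrt n)\le a_n^2$. Put $g_n=\delta_01\{|\delta_0|\le a_n\sqrt n\}$. By \eqref{eq:ratio}, uniformly over $\eta\in H_{j+1}$,
\[
\norm{g_n-\delta_0}_{\theta_0,\eta}=O(a_n),\qquad
\sqrt n\,|G_{\theta_0,\eta}g_n|=O\big(\tau(a_n\sqrt n)/a_n\big)=O(a_n).
\]
Any sequence $\eta_n'\in\hat H$ satisfies $\rho(P_{\theta_0,\eta_n'},P_0)\to0$. By \eqref{eq:weak} and stability, $\norm{\delta_0}_{\theta_0,\eta_n'}\to\norm{\delta_0}_0$ and $J_{\theta_0,\eta_n'}\delta_0\to0$. By \eqref{eq:J}, the same limits hold for $g_n$. As $|\hat\theta-\theta_0|\norm{g_n}_\infty=O(a_n)$, \eqref{eq:taylor} transfers these statements from $\theta_0$ to $\hat\theta$. Hence $v(g_n)\to\norm{\delta_0}_0$ and $b(g_n)\to0$. By Step~3, the approximate minimizer is eventually accepted, and
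\begin{equation}\label{eq:upper}
\limsup\,(v_n+3Rb_n)\le\norm{\delta_0}_0 .
\end{equation}

\emph{Step 6: the penalty is exact.}
From any subsequence, extract a further one along which $v_n\to v^*$, $b_n\to b^*$, and Step~2 applies to $\hat f_n$, with $\theta_n'=\hat\theta$ and limit $f$. The affine map $\eta\mapsto G_{\hat\theta,\eta}\hat f_n$ is bounded by $n^{-1/2}$ on the ball in \eqref{eq:ball}. It is therefore $O(n^{-1/6})$ at each fixed $\eta\in H$. By \eqref{eq:limit} and stability, $f$ is unbiased at $\theta_0$, $\norm f_0\le v^*$ and $|J_0f|\le b^*$. Combining \eqref{eq:upper}, \eqref{eq:penalty} and Step~3,
\[
v^*+3Rb^*\le\norm{\delta_0}_0
\le\norm f_0+|J_0f|\norm{\delta_0}_0\le v^*+2Rb^* .
\]
So $b^*=0$ and $v^*=\norm{\delta_0}_0$. By the uniqueness in Lemma~\ref{lma:if}, $f=\delta_0$.

The inner product of $\hat f_ns_n$ with $\delta_0s_0$ now tends to $\norm{\delta_0}_0^2$, while $\limsup\norm{\hat f_ns_n}_\mu\le\norm{\delta_0}_0$. Hence $\norm{\hat f_ns_n-\delta_0s_0}_\mu\to0$. With $b_n\to0$, \eqref{eq:shift} and \eqref{eq:bias} give the second assertion.
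\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda\in S$ with $\I(\lambda)>0$. For $l=1,2$, let half $l$ have size $n_l$ and empirical measure $\mathbb P^{(l)}$, and let $\hat f^{(l)}$ be computed from the other half. Then
\[
T_n-\Pn\delta_\lambda=\sum_{l=1}^2\frac{n_l}n
\Big[(\mathbb P^{(l)}-P_\lambda)(\hat f^{(l)}-\delta_\lambda)+G_\lambda\hat f^{(l)}\Big].
\]
Given the other half, the first term in brackets has second moment at most $\norm{\hat f^{(l)}-\delta_\lambda}_\lambda^2/n_l$. By Proposition~\ref{prop:f}, the sum is $O_P(n^{-1/2})$, and it is $o_P(n^{-1/2})$ if $\theta$ is stable. This proves part~1 and efficiency.

An efficient estimator is regular by Le Cam's third lemma (van der Vaart, 1998, Lemma~25.23). So (a) implies (d), which implies (c). Condition (a) says that $A_\lambda v\mapsto\dot\psi_\lambda v$ is a well-defined bounded linear map. By Riesz representation this is equivalent to (b), as in P\'erez-Izquierdo (2026).

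That (c) implies (a) follows from the classical \emph{two-point bound}. Let $T_n'$ be an estimator and $M>0$. Suppose that for every $v\in V$ there are $\lambda_n$ with $\sqrt n(\lambda_n-\lambda)\to v$ such that, for large $n$,
\begin{equation}\label{eq:two}
P_{\lambda'}^n\big(\sqrt n\,|T_n'-\psi(\lambda')|\le M\big)\ge3/4
\end{equation}
for both $\lambda'=\lambda$ and $\lambda'=\lambda_n$. If $|\dot\psi_\lambda v|=3M$, the two events are eventually disjoint. The total variation distance between $P_\lambda^n$ and $P_{\lambda_n}^n$ is then at least $1/2$. It is also at most $\sqrt n\norm{s_{\lambda_n}-s_\lambda}_\mu$, which tends to $\norm{A_\lambda v}_\lambda/2$. Hence $\I(\lambda)\ge(3M)^{-2}$. A regular estimator satisfies the hypothesis for some $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
If $d=0$, stability is vacuous. Let $d\ge1$ and let $\theta$ be unstable. After enlarging $j$ and passing to a subsequence, $\theta\in\Theta_j$ and there are $\eta,\eta_i\in H_j$ and $f$ unbiased at $\theta$ with
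\[
\rho(P_{\theta,\eta_i},P_{\theta,\eta})\to0,\qquad
J_{\theta,\eta_i}f-J_{\theta,\eta}f\to D\neq0 .
\]
Take $\phi\in\mathcal F$, a rational $\varepsilon>0$ and a rational matrix $D_0$. Let $\Sigma(j,\phi,\varepsilon,D_0)$ be the set of $\theta\in\Theta_j$ that admit such objects with $\norm{f-\phi}_{\theta,\eta}\le\varepsilon$ and $|D-D_0|\le\varepsilon$.

Let $\theta,\theta'$ belong to this set, with $0<t=|\theta-\theta'|\le t_0$. Form $g$ as in Lemma~\ref{lma:trunc}, from the unbiased function attached to $\theta'$. Let $f,\eta,\eta_i,D$ be the objects attached to $\theta$. Apply the lemma at $(\theta,\eta_i)$ and at $(\theta,\eta)$, and subtract. By \eqref{eq:weak},
\[
G_{\theta,\eta_i}g-G_{\theta,\eta}g=(P_{\theta,\eta_i}-P_{\theta,\eta})(g-f)\to0 .
\]
By \eqref{eq:ratio} and \eqref{eq:J}, replacing $\phi$ by $f$ changes each slope by at most $C\varepsilon$. Therefore
\[
|D_0(\theta-\theta')|\le C_1\varepsilon|\theta-\theta'|,
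\]
where $C_1$ depends only on $j$.

Taking $\varepsilon\le|D|/(2C_1+1)$ shows that every unstable $\theta$ belongs to one of these sets with $|D_0|\ge2C_1\varepsilon$. For such a set, let $u$ be a leading right singular vector of $D_0$, of unit length. Then $|u^\top(\theta-\theta')|\le|\theta-\theta'|/2$ whenever $|\theta-\theta'|\le t_0$. So every subset of diameter at most $t_0$ lies on the graph of a Lipschitz function over $u^\perp$. Countably many such subsets cover the unstable values.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
If $U$ is reflexive, use the weak topology. The sets $H_j$ are closed, bounded and convex, and the maps are affine and norm-continuous.

1. Let $\theta$ be identified at $\lambda_0$, with $\I(\lambda_0)>0$. Each map $\lambda\mapsto P_\lambda(E_l)$ is continuous on the compact set $\Lambda_j$, since it is continuous in $\eta$ and uniformly Lipschitz in $\theta$. Suppose that $\lambda_i\in\Lambda_j$ and $\rho(P_{\lambda_i},P_0)\to0$. Every cluster point of $(\lambda_i)$ has law $P_0$, and so $\theta_i\to\theta_0$.

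Consequently, Step~2 in the proof of Proposition~\ref{prop:rootn} remains valid if the second condition in \eqref{eq:select} is deleted. Step~3 there uses only consistency of $\tilde\theta_n$. A consistent choice is the first rational vector within $1/n$ of the $\theta$-component of some $\lambda$ in the selected cell with $\rho(P_\lambda,\Pn)<n^{-1/4}$. The resulting estimator is root-n consistent at all such $\lambda_0$. This gives localizability with $r_n=n^{-1/4}$.

2. Take $j$ so large that $\theta$ is interior to $\Theta_j$. For $f\in\mathcal F$, the map $\eta\mapsto J_{\theta,\eta}f$ is continuous on $H_j$, because by \eqref{eq:taylor} it is a uniform limit of continuous difference quotients. By \eqref{eq:ratio} and \eqref{eq:J}, it is continuous for all square-integrable $f$. If $P_{\theta,\eta_i}\to P_{\theta,\eta}$ setwise, then $\eta$ is the only cluster point of $(\eta_i)$. Compactness gives $J_{\theta,\eta_i}f\to J_{\theta,\eta}f$.
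\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
For an integer $M$, let $F_M$ be the set of $\lambda'$ that satisfy \eqref{eq:two} for all $n\ge M$. These sets cover all points of root-n consistency. They are closed in $\Lambda$, since $\psi$ is continuous and $P_\lambda^n$ is continuous in total variation. For $B$ in a countable base of $H$, let $E_{M,B}=\{\theta:\{\theta\}\times B\subseteq F_M\}$, which is closed in $\Theta$. Almost every $\theta$ is a Lebesgue density point of each $E_{M,B}$ that contains it. Fix such a $\theta$.

Let $\eta$ be interior to the section $\{\eta':(\theta,\eta')\in F_M\}$. Then $\eta\in B$ and $\theta\in E_{M,B}$ for some $B$. Given $(h,\alpha)\in V$, density provides $\theta_n\in E_{M,B}$ with $\sqrt n(\theta_n-\theta)\to h$. The points $(\theta_n,\eta+\alpha/\sqrt n)$ are eventually in $F_M$, so the two-point bound gives $\I(\theta,\eta)>0$. The set in the statement is therefore contained in the union of the boundaries of these closed sections, which is meager.
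\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The first two parts use the same observation. Let $S$ be indexed continuously by $\{0,1\}^{\mathbb N}$. Suppose that flipping bit $i$ changes the target by at least $\Delta_i$, while the laws of the two samples of size $n_i\to\infty$ are at total variation distance at most $c<1$. Average over independent fair bits. Any estimator then errs by at least $\Delta_i/2$ with average probability at least $(1-c)/2$. If $\sqrt{n_i}\Delta_i\to\infty$, dominated convergence rules out root-n consistency at every point of $S$.

1. Let $P(Z=i)=\pi_i=63\cdot64^{-i}$ for $i\ge1$, and let $Y$ given $Z=i$ be Bernoulli$(\eta_i)$. Let $U$ be the Hilbert space with $\norm\alpha^2=\sum_i8^{-i}\alpha_i^2$. Take
\[
H=(0,1)^{\mathbb N},\qquad\psi(\eta)=\sum_i4^{-i}\eta_i,\qquad
S=\prod_i\{8^{-i},1-8^{-i}\}.
\]
At $\eta\in S$, the tangent space is $U$, because finitely supported directions are feasible and dense. Moreover, $p_{\eta'}=p_\eta(1+A_\eta(\eta'-\eta))$, with
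\[
63\norm\alpha^2\le\norm{A_\eta\alpha}_\eta^2
=\sum_i\frac{\pi_i\alpha_i^2}{\eta_i(1-\eta_i)}\le72\norm\alpha^2 .
\]
This gives mean-square differentiability, since $u_t/t\to u$ in $L_2(P_\eta)$ with $u_t\ge-1$ implies $(\sqrt{1+u_t}-1)/t\to u/2$ there (P\'erez-Izquierdo, 2026, Prop.~5.2). By Cauchy--Schwarz, $|\dot\psi\alpha|\le\norm\alpha$, so $\I\ge63$ on $S$. The observation applies with $n_i=64^{i-1}$, $c=n_i\pi_i=63/64$ and $\Delta_i=\frac34\,4^{-i}$.

2. Let $U=\{0\}$ and $\Theta=(-1,2)$. Let $S$ be the middle-thirds Cantor set, and let $q(u)$ be the distance from $u$ to $S$. Let $X$ be Bernoulli with mean $1/2+\int_0^\theta q^3$, and let $m(\theta)=\int_0^\theta q$. The mean is strictly increasing with a uniformly continuous inverse, so $\theta$ is estimable at some rate. On $S$, the derivative of $m$ is zero, so the range condition for $m$ holds. Flipping the $i$-th ternary digit moves $\theta$ by $2\cdot3^{-i}$, across a gap of length $3^{-i}$. This changes $m$ by at least $\Delta_i=9^{-i}/4$, and the mean by at most $81^{-i}/4$. The observation applies with $n_i=81^{2i}$ and $c=1/2$.

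3. Let $X$ consist of two independent Bernoulli variables with means $1/2+\theta$ and $1/2+\theta\eta$, where $|\theta|<1/2$ and $|\eta|<1$. Let $\psi=\theta$. The first variable makes $\Lambda$ localizable. The law $P_{0,\eta}$ does not depend on $\eta$, whereas $\I(0,\eta)=4(1+\eta^2)$. So no estimator is efficient at both $(0,0)$ and $(0,1/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
Assumption~\ref{a:affine} is clear, and so is Assumption~\ref{a:smooth} for $m$. If $\eta\in H_j$, then $(1+1/(2j^2))\eta\in H$, which gives $(2j^2+1)^{-1}\le1+\eta\le1+j$.

For $x=(y,z)$, let $q_\theta(x)=\sqrt{f_\theta(y\mid z,\cdot)}\in L_2(\nu_A)$, and write $|\cdot|$ for the norm of this space. Then $s_{\theta,\eta}(x)=W(q_\theta(x))$, where $W$ is the Hilbert norm with weight $1+\eta(z,\cdot)$. Its derivative satisfies $|DW|\le C$ and, for $a\ne0$,
\[
|DW(a)-DW(b)|\le C\min\{1,|a-b|/|a|\},
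\]
with the convention $DW(0)=0$. Since $q_\theta\ge0$, its derivative $\dot q_\theta$ vanishes a.e.\ where $q_\theta$ does. Dominated convergence gives the directional derivatives $\dot s_{\theta,\eta}=DW(q_\theta)\dot q_\theta$, and
\[
\norm{\dot s_{\theta',\eta}-\dot s_{\theta,\eta}}_\mu
\le C\big\lVert\,|\dot q_{\theta'}-\dot q_\theta|\,\big\rVert_\mu
+C\big\lVert\min\{1,|q_{\theta'}-q_\theta|/|q_\theta|\}\,|\dot q_\theta|\,\big\rVert_\mu .
\]
The right side does not depend on $\eta\in H_j$. It tends to zero as $\theta'\to\theta$, again by dominated convergence. Continuous directional derivatives are Fr\'echet derivatives, so Assumption~\ref{a:smooth} holds.

The closure $\bar H=\{\eta\in U:\eta\ge-1\}$ is weak$^*$ closed in $L_\infty(\nu)$, and $H$ is its interior in $U$. So $H_j$ is the intersection of a closed ball with the sets $\bar H-\alpha$, for $\alpha\in U$ with $\norm\alpha<1/j$. It is thus weak$^*$ compact. The maps $\eta\mapsto P_{\theta,\eta}(E)$ and $\eta\mapsto m(\theta,\eta)$ integrate $1+\eta$ against elements of $L_1(\nu)$, and are weak$^*$ continuous. The result now follows from Theorem~\ref{thm:main} and Propositions~\ref{prop:thin} and \ref{prop:ident}.
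\end{proof}

\end{document}
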